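\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which Bases Can Be Told Apart?\\ Two Reconstruction Thresholds on an Infinite Tree for a $4\times4$-state Asymmetric Model with Community Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A broadcast process on a tree is called reconstructible when some two states of the root can be told apart from arbitrarily far away. We ask which ones. The model is the F81 model of DNA evolution with A-T content $\theta$, for which Liu and Ning proved reconstruction below the Kesten-Stigum bound $d\lambda^2=1$. Although the channel has only one nontrivial eigenvalue, it can have two reconstruction thresholds. For every degree $d$ and every $\theta\le1/16$, five of the six pairs of bases become distinguishable at once, G and C become distinguishable strictly later, and both transitions lie strictly below the Kesten-Stigum bound. The main tool is an exact criterion, valid for all parameters: the two bases of a community are distinguishable if and only if $d\lambda^2R>1$, where $R$ measures how well the distant data locate lineages that stay in that community. We deduce that the community of the root is never the only thing that can be reconstructed. We also determine the second threshold to first order in $\theta$. On the binary tree it is given by $2\lambda^2=1-(4\sqrt2-\frac{11}2)\theta+o(\theta)$.

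\medskip\noindent
\textbf{Keywords} Kesten-Stigum bound $\cdot$ Partial reconstruction $\cdot$ F81 model $\cdot$ Distributional recursion

\noindent
\textbf{Mathematics Subject Classification} 60K35 $\cdot$ 82B26 $\cdot$ 92D15
\end{abstract}

\section{Introduction}

\subsection{The reconstruction problem, pair by pair}
Let $\mathbb T$ be the tree with root $\rho$ in which every vertex has $d\ge2$ children. Let $\M$ be a transition matrix on a finite alphabet, with stationary distribution $\pi$. The root receives a letter $\sigma_\rho$ with law $\pi$, and each child of a vertex with letter $i$ independently receives the letter $j$ with probability $M_{ij}$. Write $\sigma(n)$ for the letters on the $n$th level $L_n$, and $\sigma^i(n)$ for $\sigma(n)$ conditioned on $\sigma_\rho=i$. The total variation distance between $\sigma^i(n)$ and $\sigma^j(n)$ is nonincreasing in $n$.

\begin{definition}
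Two letters $i,j$ are \textbf{distinguishable} if
\[
\lim_{n\to\infty}d_{TV}(\sigma^i(n),\sigma^j(n))>0.
\]
Otherwise we write $i\sim j$. The model is \textbf{reconstructible} if some pair is distinguishable.
\end{definition}

The relation $\sim$ partitions the alphabet. The usual reconstruction problem asks only whether this partition has more than one class. This paper is about the partition itself.

\subsection{Existing results}
Let $\lambda$ be the second largest eigenvalue of $\M$ in absolute value. Reconstruction holds when $d|\lambda|^2>1$ \citep{KS}. This Kesten-Stigum bound is sharp for the binary symmetric channel \citep{BRZ,EKPS}, for nearly symmetric binary channels \citep{BCMR}, and for the Potts model with three or four states at large degree \citep{Sly,MSS}. Two recent preprints remove the restriction on the degree, for three states and for four ferromagnetic states \citep{OA3,OA4}. The bound is not sharp for very asymmetric binary channels \citep{Mos}, for the Potts model with at least five states \citep{Sly}, or for the model of \citet{LN} studied below. \citet{RSZ} used the cavity method to study channels with two groups of states near the uninformative fixed point.

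The theorems just listed decide whether some pair is distinguishable. The closest result we know about a prescribed pair is in Section~4 of \citet{MP}. They compare two symmetric letters with an Ising model on a percolation cluster, and obtain a sufficient condition for these letters to be indistinguishable.

\subsection{Motivation and the Main Theorem}
Identify the bases A, T, G, C with $1,2,3,4$. \citet{LN} considered the F81 channel \citep{Fel} with frequencies obeying Chargaff's parity rule:
\begin{equation}\label{eq:model}
M_{ij}=\lambda\mathbf 1_{\{i=j\}}+(1-\lambda)\pi_j,\qquad
\pi=\Big(\frac\theta2,\frac\theta2,\frac{1-\theta}2,\frac{1-\theta}2\Big),\qquad 0<\lambda<1.
\end{equation}
Its two \emph{communities} are $\I=\{1,2\}$ and $\II=\{3,4\}$. By symmetry we assume throughout that $0<\theta\le\frac12$, so that $\I$ is the rare one. Distinguishability is monotone in $\lambda$ (Lemma~\ref{lem:mono}), so each pair has a threshold
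\[
\lambda_{ij}=\inf\{\lambda: i\not\sim j\},
\]
and the reconstruction threshold is $\lambda_c=\min_{i\ne j}\lambda_{ij}$. The four pairs that meet both communities have threshold $\lambda_c$ (Lemma~\ref{lem:comm}). It remains to locate $\lambda_{12}$ and $\lambda_{34}$.

The theorem of Liu and Ning states that $\lambda_c<d^{-1/2}$ for every $d$ when $\theta<(3-\sqrt3)/6\approx0.211$. Their proof is driven by a quantity $z_{n;1-\theta}$, which measures information about the community of the root. It leaves open whether the differences $x_{n;\theta}-y_{n;\theta}$ and $x_{n;1-\theta}-y_{n;1-\theta}$ in their notation, which measure information inside the communities, tend to zero. So what is reconstructed below the Kesten-Stigum bound: the community alone, or the base?

The answer involves one number for each community $B$. Merge the two letters of $B$ into a single state, and let $\tau_1,\dots,\tau_n$ be the resulting stationary three-state chain. Attach to each site $j$ its own $d-1$ children, with their infinite subtrees, and broadcast into them from $\tau_j$. When $\tau_j=B$, broadcast from an independent uniform letter of $B$. Let $\mathcal G$ be the information at infinite depth in these subtrees, and let $A_n=\{\tau_1=\dots=\tau_n=B\}$. The \emph{gain} of $B$ is
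\begin{equation}\label{eq:gainintro}
R_B=\lim_{n\to\infty}\left(\frac{\E\big[\PP(A_n\mid\mathcal G)^2\big]}{\PP(A_n)^2}\right)^{1/n}\ \ge\ 1 .
\end{equation}
A formal definition is given in Section~\ref{sec:gain}.

\begin{maintheorem}
Let $d\ge2$ and $0<\theta\le\frac12$.
\begin{enumerate}[(a)]
\item The two letters of a community $B$ are distinguishable if and only if $d\lambda^2R_B>1$.
\item If the model is reconstructible, then $1\not\sim2$ or $3\not\sim4$. If also $\theta\le\frac3{11}$, then $1\not\sim2$. In particular $\lambda_{12}=\lambda_c$ for $\theta\le\frac3{11}$.
\item If $\lambda_c<d^{-1/2}$, and in particular if $\theta<\frac{3-\sqrt3}6$, then $\lambda_{ij}<d^{-1/2}$ for all six pairs.
\item If $\theta\le\frac1{16}$, then
\[
\lambda_c=\lambda_{12}<\lambda_{34}<d^{-1/2}.
\]
\item Let $\zeta$ be the root in $(0,1)$ of $\zeta=1-d^{-1/2}+d^{-1/2}\zeta^d$, and let $\kappa=d^{-1/2}\zeta^{d-1}$. As $\theta\to0$ with $d$ fixed,
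\[
d\lambda_{34}^2=1-c_d\,\theta+o(\theta),\qquad
c_d=\frac{\zeta(1-\zeta^d)(1-d\kappa)(1-\kappa^2)}{1-d\kappa^2}>0 .
\]
In particular $c_2=4\sqrt2-\frac{11}2\approx0.157$.
\end{enumerate}
\end{maintheorem}

Part (a) says that inside a community the Kesten-Stigum bound is sharp once it is corrected by the gain, including at equality. By (b), the partition $\{\mathrm A,\mathrm T\},\{\mathrm G,\mathrm C\}$ never occurs. On the whole range of Liu and Ning, the only possible partitions are
\[
\{\mathrm A,\mathrm T,\mathrm G,\mathrm C\},\qquad
\{\mathrm A\},\{\mathrm T\},\{\mathrm G,\mathrm C\},\qquad
\{\mathrm A\},\{\mathrm T\},\{\mathrm G\},\{\mathrm C\},
\]
and by (c) the last is reached strictly below the Kesten-Stigum bound. By (d), each of the three occupies an interval of values of $\lambda$ when $\theta\le1/16$.

For comparison, the condition of \citet{MP} gives $3\sim4$ when $d\lambda^2\le1-(1-\lambda)\theta$, and it follows from \citet{Mos} that $\lambda_c\to1/d$ as $\theta\to0$. Together these imply $\lambda_c<\lambda_{34}$ for fixed $d$ and sufficiently small $\theta$, although we have not seen this pointed out. For $d=2$, the earlier bounds confine $(1-d\lambda_{34}^2)/\theta$ asymptotically to $[0,0.293]$, and do not decide whether $\lambda_{34}$ equals the Kesten-Stigum bound.

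The gain depends on the law of the limiting posterior, so (a) is not a closed formula, and we do not compute $\lambda_c$. The constants $3/11$ and $1/16$ are not claimed to be optimal. Whether $\lambda_{12}=\lambda_c$ for $3/11<\theta<1/2$ is left open.

\subsection{Proof sketch}
We split each likelihood vector into its even and odd parts under the exchange of the two letters of $B$. The information in the odd part is subadditive over branches, provided that it is treated as a function of the prior and that the even part of each branch updates the prior of the others. This extends the merging inequality of \citet{BCMR} for two states, and gives one direction of (a). The other direction uses a weighted majority vote, in which a vertex is weighted by the posterior probability that its ancestors all lie in $B$.

For (b), suppose that only the community is reconstructible. The posterior covariance of the two ends of a path is then a $2\times2$ determinant. Jensen's inequality bounds its mean square in terms of a power of $R_\I$ with exponent less than one, which contradicts (a). The rest of (b), and (c), come from bounding both gains through a contraction coefficient. For (d) we use an explicit quadratic estimator. For (e) we compute $R_\II$ to first order, by counting the surviving clusters of rare letters that touch a path.

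\subsection{Organization of the paper}
Section~\ref{sec:prep} introduces the limiting posterior and the gain. Section~\ref{sec:rec} proves the exact criterion, and Section~\ref{sec:comp} compares the two communities. Section~\ref{sec:bias} treats small $\theta$. The Main Theorem is assembled in Section~\ref{sec:proof}.

\section{Preparation}\label{sec:prep}

\subsection{Notations}
Vectors are multiplied and divided coordinatewise, and $\ip xy=\sum_ix(i)y(i)$. We put $t=\theta/(1-\theta)\in(0,1]$.

Let $X_{v,n}(i)$ be the probability that $\sigma_v=i$ given the letters $n$ generations below $v$. By the Markov property, we may equally condition on all letters at least $n$ generations below $v$. So $X_{v,n}$ is a reverse martingale, and converges to the posterior $X_v$ given the tail $\sigma$-field of the subtree of $v$. Set
\[
W_{v,n}=X_{v,n}/\pi,\qquad W_v=X_v/\pi,\qquad Y_v=\M W_v=1-\lambda+\lambda W_v .
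\]
The index $v$ is dropped at the root. Bayes' rule at finite depth gives, in the limit,
\begin{equation}\label{eq:BP}
W_v=\frac{\prod_uY_u}{\ip\pi{\prod_uY_u}},
\end{equation}
where $u$ runs over the children of $v$. Thus $X_v$ is a function of the vectors $W_u$ in any one generation below $v$. These vectors are tail measurable, so $X_v$ is also the posterior given them.

Let $\mu$ be the law of $W$, and $\mu_i$ its law given $\sigma_\rho=i$. Then $d\mu_i=W(i)\,d\mu$, and $\mu$ is invariant under each of the swaps $1\leftrightarrow2$ and $3\leftrightarrow4$. Given $\sigma_v=i$, the vectors $W_u$ at the children of $v$ are independent, with density $Y_u(i)$ relative to $\mu$.

Let $Y_1,Y_2,\dots$ be \emph{independent} copies of $Y$, and put $g_j=Y_1\cdots Y_j$, with $g_0=1$. The denominator in \eqref{eq:BP} is the joint density of the children relative to $\mu^{\otimes d}$. Hence
\begin{equation}\label{eq:fix}
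\E\,\Phi(W)=\E\,\Phi(g_d)
\end{equation}
for every continuous $\Phi$ on positive vectors that is homogeneous of degree one.

Merging letters in \eqref{eq:model} gives a chain of the same form, with the same $\lambda$ and with the frequencies added. We keep the symbols $\M$ and $\pi$ for merged chains. For a community $B$, call its letters $+$ and $-$. Then $\pi_B$ and $X(B)$ denote sums over these letters, while for a likelihood vector $g$, such as $W$ or $Y$, we set
\[
g(B)=\frac{g(+)+g(-)}2,\qquad g^-=\frac{g(+)-g(-)}2 .
\]
The vector $\bar g$ has three coordinates: $g(B)$ and the two coordinates outside $B$. We also put $\hat g=(g(\I),g(\II))$.

\subsection{Preliminary analyses}
\begin{lemma}\label{lem:mono}
We have $i\sim j$ if and only if $W(i)=W(j)$ almost surely. The quantities $d_{TV}(\sigma^i(n),\sigma^j(n))$ and $\Var X(\I)$ are nondecreasing in $\lambda$.
\end{lemma}
\begin{proof}
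The first claim follows from
\[
d_{TV}(\sigma^i(n),\sigma^j(n))=\tfrac12\E|W_n(i)-W_n(j)|\ \downarrow\ \tfrac12\E|W(i)-W(j)|=d_{TV}(\mu_i,\mu_j).
\]
The second is a standard coupling; see \citet[Lemma~3.1]{MSS}. Given $\sigma(n)$ and $0<c<1$, retain each edge independently with probability $c$. Keep the letters of $L_n$ that remain connected to the root. Below each deleted edge leaving the component of the root, run a fresh stationary broadcast with parameter $c\lambda$. Whatever the root letter, this turns level $n$ of the model with parameter $\lambda$ into level $n$ of the model with parameter $c\lambda$. Now apply data processing.
\end{proof}

\begin{lemma}\label{lem:comm}
If the model is reconstructible, then $i\not\sim j$ for all $i\in\I$ and $j\in\II$, and $\Var X(\I)>0$.
\end{lemma}
\begin{proof}
If $i\sim j$ for one such pair, the two swaps and transitivity make all letters equivalent.

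Suppose that $\Var X(\I)=0$. Then $Y_j=(1+a_j,1-a_j,1+b_j,1-b_j)$ for some $a_j,b_j$. By \eqref{eq:fix} with $\Phi(w)=|w(\I)-w(\II)|$, we have $g_d(\I)=g_d(\II)$ almost surely. Taking the conditional expectation given $Y_1,Y_2$ yields $a_1a_2=b_1b_2$. Swapping $1$ and $2$ in $Y_1$ preserves the joint law, so also $-a_1a_2=b_1b_2$. Both products vanish, and independence gives $a_1=b_1=0$ almost surely. Thus $W=1$.
\end{proof}

\subsection{The gain of a community}\label{sec:gain}
Consider a merged chain. An \emph{experiment} is a random vector $k$ indexed by its states, bounded away from $0$ and $\infty$, with $\E k(a)=1$ for all $a$. To \emph{observe $k$ in state $a$} is to sample from the law of $k$ reweighted by $k(a)$. Let $k_1,k_2,\dots$ be independent copies of $k$, let $D_j=\diag(k_j)$, and define
\begin{equation}\label{eq:alpha}
Z_n=\pi D_1\M D_2\M\cdots D_n\M\mathbf 1,\qquad
\alpha_n=\E\frac{\prod_{j=1}^nk_j(a)^2}{Z_n},\qquad
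R(k,a)=\lim_{n\to\infty}\alpha_n^{1/n}.
\end{equation}
If $\tau$ is the stationary chain and $k_j$ is observed in state $\tau_j$, then $Z_n$ is the density of the observations. Writing $A_n=\{\tau_1=\dots=\tau_n=a\}$, we have
\begin{equation}\label{eq:LR}
\frac{\PP(A_n\mid k_1,\dots,k_n)}{\PP(A_n)}=\frac{\prod_jk_j(a)}{Z_n},
\end{equation}
and $\alpha_n$ is the second moment of this ratio under the law of the observations.

The experiment $h=g_{d-1}$ describes the $d-1$ branches that leave a path at one vertex. In agreement with \eqref{eq:gainintro}, we define
\[
R_B=R(\bar h,B),\qquad\text{and also}\qquad \hat R_B=R(\hat h,B).
\]

Let $\mathcal K=\{y\M:y\ge0,\ y\ne0\}$, a cone of positive row vectors with compact section. A \emph{test function} is a positive continuous function on $\mathcal K$ that is homogeneous of degree $-1$. Test functions are preserved by the monotone linear operator
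\[
\mathcal LU(x)=\E\big[k(a)^2\,U((xk)\M)\big].
\]

\begin{lemma}\label{lem:gain}
\begin{enumerate}[(a)]
\item The limit in \eqref{eq:alpha} exists, and $1\le R(k,a)\le1/M_{aa}$.
\item If $\mathcal LU\ge cU$ for a test function $U$ and some $c>0$, then $R(k,a)\ge c$.
\item $R_B\ge\hat R_B$, with equality if the two letters outside $B$ are indistinguishable.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $M_{ij}\ge(1-\lambda)\pi_j$, the sequence $\alpha_n/(1-\lambda)$ is submultiplicative. The ratio \eqref{eq:LR} has mean one, so $\alpha_n\ge1$. The upper bound follows from $Z_n\ge\pi_aM_{aa}^{n-1}\prod_jk_j(a)$.

(b) For $U_0(x)=1/\ip x{\mathbf 1}$ we have $\mathcal L^nU_0(\pi)=\alpha_n$. By compactness $U\le CU_0$ for some $C$, so $C\alpha_n\ge c^nU(\pi)$.

(c) Average over independent swaps of the two letters outside $B$ in each copy of $\bar h$. The numerator in \eqref{eq:alpha} is unchanged. As $Z_n$ is multilinear, its average is the two-state $Z_n$. Jensen's inequality for $1/z$ gives the bound. If those two letters are indistinguishable, the swaps have no effect.
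\end{proof}

\section{Recursive formulas}\label{sec:rec}
In this section $B=\{+,-\}$ is either community, and $\mathcal L$, $Z_n$, $\alpha_n$ refer to the experiment $\bar h$ and the state $B$.

\subsection{A subadditive recursion for the odd part}
For a four-state experiment $g$, a three-state experiment $k$ and a positive vector $x\in\mathbb R^3$, put
\[
F_g(x)=\E\frac{(g^-)^2}{\ip x{\bar g}},\qquad \mathcal S_kU(x)=\E\big[k(B)^2U(xk)\big].
\]
For independent $k,k'$ we have $\mathcal S_k\mathcal S_{k'}=\mathcal S_{kk'}$.

\begin{lemma}\label{lem:sub}
Let $g,g'$ be independent experiments whose laws are invariant under $+\leftrightarrow-$. Then
\[
F_{gg'}\le\mathcal S_{\bar g'}F_g+\mathcal S_{\bar g}F_{g'} .
\]
If neither $g^-$ nor $(g')^-$ vanishes almost surely, the inequality is strict at every $x$.
\end{lemma}
\begin{proof}
Write $g(\pm)=g(B)(1\pm m)$ and $g'(\pm)=g'(B)(1\pm m')$, where $|m|,|m'|<1$. Let $\beta=g(B)g'(B)$, $N=\ip x{\bar g\bar g'}$ and $p=x(B)\beta/N\in(0,1)$. Then
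\[
(gg')^-=\beta(m+m'),\qquad \ip x{\overline{gg'}}=N(1+pmm').
\]
The swap in $g'$ changes the sign of $m'$ and fixes $\beta$, $N$ and $p$. Averaging over it, we find
\[
\frac12\left[\frac{(m+m')^2}{1+pmm'}+\frac{(m-m')^2}{1-pmm'}\right]
=m^2+m'^2-\frac{p\,m^2m'^2\big(2-p(m^2+m'^2)\big)}{1-p^2m^2m'^2}.
\]
The last fraction is nonnegative, and positive when $mm'\ne0$. Multiply by $\beta^2/N$ and take expectations, noting that $\E[\beta^2m^2/N]=\mathcal S_{\bar g'}F_g(x)$ and $\E[\beta^2m'^2/N]=\mathcal S_{\bar g}F_{g'}(x)$.
\end{proof}

\begin{proposition}\label{prop:nec}
If $+\not\sim-$, then $d\lambda^2R_B>1$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:mono}, $W^-$ does not vanish almost surely. Neither does $g_j^-$ for $j\ge1$, since $\E[g_j^-\mid Y_1]=Y_1^-$. We claim that
\begin{equation}\label{eq:ind}
F_{g_j}\le j\,\mathcal S_{\bar g_{j-1}}F_Y,\qquad\text{strictly for }j\ge2 .
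\end{equation}
For $j=1$ this is an identity. Assuming it for $j$, Lemma~\ref{lem:sub} gives
\[
F_{g_{j+1}}<\mathcal S_{\bar Y}F_{g_j}+\mathcal S_{\bar g_j}F_Y\le j\,\mathcal S_{\bar g_{j-1}\bar Y_j}F_Y+\mathcal S_{\bar g_j}F_Y .
\]
The function $k\mapsto k(B)^2F_Y(xk)$ is convex, being an average of squares of linear forms divided by positive linear forms. Also $\bar g_{j-1}\bar Y_j$ is the average of $\bar g_j$ over the swap in $Y_j$. By Jensen's inequality $\mathcal S_{\bar g_{j-1}\bar Y_j}F_Y\le\mathcal S_{\bar g_j}F_Y$, which proves \eqref{eq:ind}.

Now $F_W=F_{g_d}$ by \eqref{eq:fix}. Since $Y^-=\lambda W^-$ and $\bar Y=\M\bar W$, we also have $F_Y(x)=\lambda^2F_W(x\M)$. So \eqref{eq:ind} with $j=d$ reads
\[
F_W<d\lambda^2\,\mathcal LF_W .
\]
Both sides are test functions. By compactness, $(1+\varepsilon)F_W\le d\lambda^2\mathcal LF_W$ on $\mathcal K$ for some $\varepsilon>0$. Apply Lemma~\ref{lem:gain}(b).
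\end{proof}

\subsection{A matching lower bound}
\begin{proposition}\label{prop:suf}
If $+\sim-$, then $d\lambda^2R_B\le1$.
\end{proposition}
\begin{proof}
Let $\phi(\pm)=\pm1$, and $\phi=0$ outside $B$. Then $\M\phi=\lambda\phi$ and $\E[\phi(\sigma_\rho)\mid\sigma(n)]=\pi_BW_n^-$. Put $f_n=\E(W_n^-)^2$. This sequence is nonincreasing and tends to zero by hypothesis. It is positive, because $\E[\phi(\sigma_\rho)\phi(\sigma_v)]=\pi_B\lambda^n\ne0$ for $v\in L_n$.

Fix $m$. For $v\in L_m$, let $\rho=v_1,\dots,v_m,v_{m+1}=v$ be the path to $v$. Let $h_j$ be the product of $Y_u$ over the children $u\ne v_{j+1}$ of $v_j$. Given the letters on the path, $h_1,\dots,h_m$ and the subtree of $v$ are independent, and $h_j$ is an observation of $h$ in state $\sigma_{v_j}$. Define
\begin{equation}\label{eq:w}
w_v=\frac{\prod_{j=1}^mh_j(B)}{Z_m(\bar h_1,\dots,\bar h_m)},\qquad S=\sum_{v\in L_m}w_v\,W_{v,n}^- .
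\end{equation}
By hypothesis $h_j(+)=h_j(-)$. So the four-state density of $(h_1,\dots,h_m)$ equals the three-state density $Z_m$, and $\E w_v^2=\alpha_m$. For the same reason $\diag(h_j)\phi=h_j(B)\phi$, and therefore
\[
(\pi\phi)\diag(h_1)\M\cdots\diag(h_m)\M\phi=\pi_B\lambda^m\prod_jh_j(B).
\]
Multiplying by $w_v$ and integrating against independent copies of $h$ gives $\E[\phi(\sigma_\rho)w_v\phi(\sigma_v)]=\pi_B\lambda^m\alpha_m$. Swap symmetry gives $\E[W^-_{v,n}\mid\sigma_v]=\phi(\sigma_v)f_n$. Hence
\begin{equation}\label{eq:first}
\E[\phi(\sigma_\rho)S]=\pi_B(d\lambda)^m\alpha_mf_n .
\end{equation}

Next we bound $\E S^2$. Since $\E[(W^-_{v,n})^2\mid\sigma_v]\le2f_n/\theta$, each diagonal term is at most $2\alpha_mf_n/\theta$.

For the other terms, let $\omega_u$ denote the letters at least $n$ generations below $u\in L_m$. Given $\sigma(m)$, the $\omega_u$ are independent, with densities $W_{u,n}(\sigma_u)$ relative to their swap-invariant stationary law. The weights are functions of $(W_u)_{u\in L_m}$, bounded independently of $n$. Because $W_u(+)=W_u(-)$, they do not change when $+$ and $-$ are swapped in a single $\omega_u$. Averaging over the swap in $\omega_v$ replaces $W^-_{v,n}W_{v,n}(\sigma_v)$ by $\phi(\sigma_v)(W^-_{v,n})^2$. Doing this at $v$ and at $v'\ne v$ shows that
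\[
\big|\E[w_vw_{v'}W^-_{v,n}W^-_{v',n}]\big|\le\|w_v\|_\infty^2f_n^2 .
\]
Thus $\E S^2\le2d^m\alpha_mf_n/\theta+Cf_n^2$, with $C$ independent of $n$.

The statistic $S$ depends only on levels $n+m$ and beyond, so \eqref{eq:first} equals $\pi_B\E[W^-_{n+m}S]$. The Cauchy-Schwarz inequality now gives
\[
1\ge\frac{f_{n+m}}{f_n}\ge\frac{(d\lambda)^{2m}\alpha_m^2}{2d^m\alpha_m/\theta+Cf_n}.
\]
Letting $n\to\infty$, we obtain $(d\lambda^2)^m\alpha_m\le2/\theta$ for every $m$.
\end{proof}

\section{Comparison of the two communities}\label{sec:comp}

\subsection{Bounds on the gains}
Let $\{a,b\}=\{\I,\II\}$. For $0<s<1$ put
\[
\varrho(s)=s(1-s)\,\E\frac{(h(a)-h(b))^2}{sh(a)+(1-s)h(b)},\qquad \eta=\sup_s\varrho(s).
\]
The number $\eta$ is the $\chi^2$ contraction coefficient of $\hat h$, and does not depend on which community is called $a$. Expanding $h(a)$ around $sh(a)+(1-s)h(b)$ shows that, for $x_a,x_b>0$ and $s=x_a/(x_a+x_b)$,
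\begin{equation}\label{eq:chi}
\E\frac{h(a)^2}{x_ah(a)+x_bh(b)}=\frac1{x_a+x_b}\Big(1+\frac{1-s}s\varrho(s)\Big).
\end{equation}
The left side is at most $1/x_a$, so $\eta\le1$. From the definition, $\varrho(s)/s$ is nonincreasing and $\varrho(s)/(1-s)$ is nondecreasing. Hence $\varrho(s)\ge\eta\min\{s,1-s\}$, that is,
\begin{equation}\label{eq:psi}
\frac{1-s}s\varrho(s)\ge\eta\,\psi(s),\qquad \psi(s)=\min\Big\{1-s,\frac{(1-s)^2}s\Big\}.
\end{equation}
Part (a) of the next lemma is a comparison with an erasure channel, in the manner of \citet{PW}.

\begin{lemma}\label{lem:eta}
\begin{enumerate}[(a)]
\item $\hat R_a\le1+\eta\,\pi_b/\pi_a$.
\item Let $\gamma,y$ be positive vectors indexed by $\{a,b\}$, and let $\Lambda>0$. Suppose that $\M y\le\Lambda\gamma y$ and that $1+\eta\psi(s)\ge s\gamma_a+(1-s)\gamma_b$ for all $s$. Then $\hat R_a\ge1/\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
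(a) The expression \eqref{eq:chi} is at most $(1-\eta)/(x_a+x_b)+\eta/x_a$. The density $Z_n$ is linear in each $k_j$, with positive coefficients, so we can apply this bound to $k_1,\dots,k_n$ in turn. The result is
\[
\alpha_n\le\sum_{J\subseteq\{1,\dots,n\}}\frac{\eta^{|J|}(1-\eta)^{n-|J|}}{\PP(\tau_j=a\text{ for all }j\in J)}\le\Big(1-\eta+\frac\eta{\pi_a}\Big)^n,
\]
where the last step uses $(\M^l)_{aa}\ge\pi_a$.

(b) Take $U(x)=1/\ip xy$, and let $s=x_a(\M y)_a/\ip x{\M y}$. By \eqref{eq:chi}, \eqref{eq:psi} and the Cauchy-Schwarz inequality,
\[
\frac{\mathcal LU(x)}{U(x)}\ge\frac{\ip xy}{\ip x{\M y}}\big(1+\eta\psi(s)\big)
\ge\frac1\Lambda\Big(\frac s{\gamma_a}+\frac{1-s}{\gamma_b}\Big)\big(s\gamma_a+(1-s)\gamma_b\big)\ge\frac1\Lambda .
\]
Apply Lemma~\ref{lem:gain}(b).
\end{proof}

\begin{lemma}\label{lem:strict}
Fix $d$ and $\theta$. Suppose that the model is reconstructible at $\lambda_0$, and let $\lambda_0\le\lambda_1<1$. There is $\varepsilon>0$ such that $R_\I,R_\II\ge1+\varepsilon$ for all $\lambda\in[\lambda_0,\lambda_1]$.
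\end{lemma}
\begin{proof}
Since $\E[h\mid Y_1]=Y_1$ and $\ip\pi{Y}=1$, Jensen's inequality gives
\[
\eta\ge\varrho(\pi_a)\ge\theta(1-\theta)\,\E\big(Y(\I)-Y(\II)\big)^2=\frac{\lambda^2\Var X(\I)}{\theta(1-\theta)}.
\]
By Lemmas~\ref{lem:mono} and~\ref{lem:comm}, $\eta$ is bounded away from zero on $[\lambda_0,\lambda_1]$. We have
\[
\psi(s)\ge(1-s)^2\ge2\pi_b(1-s)-\pi_b^2 .
\]
So for any $0<\eta'\le\eta$, Lemma~\ref{lem:eta}(b) applies with $\gamma_a=1-\eta'\pi_b^2$ and $\gamma_b=1+\eta'\pi_b(2-\pi_b)$, and with $\Lambda,y$ the Perron eigenvalue and eigenvector of $\diag(1/\gamma)\M$. The eigenvalue $1$ of $\M$ is simple, with left and right eigenvectors $\pi$ and $\mathbf 1$. First-order perturbation gives
\[
\Lambda=1-\ip\pi{\gamma-\mathbf 1}+O(\eta'^2)=1-\eta'\pi_b^2+O(\eta'^2),
\]
uniformly on $[\lambda_0,\lambda_1]$. Fix a small $\eta'$ and use Lemma~\ref{lem:gain}(c).
\end{proof}

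\begin{lemma}\label{lem:order}
If $\theta\le3/11$, then $\hat R_\I\ge\hat R_\II$.
\end{lemma}
\begin{proof}
The hypothesis says that $t\le3/8$. Let $q=(1-\lambda)(1-\theta)$, so that $M_{\I,\II}=q$ and $M_{\II,\I}=tq$. Put $\Lambda=1/\hat R_\II$. By Lemma~\ref{lem:gain}(a), $\Lambda=1-\delta tq$ for some $\delta\in[0,1]$. By Lemma~\ref{lem:eta}(a),
\[
\eta':=\frac{\hat R_\II-1}t=\frac{\delta q}\Lambda\le\eta .
\]
We have $\psi(s)\ge1-\frac54s$, because $(1-s)^2-s(1-\frac54s)=(1-\frac32s)^2$. Hence in Lemma~\ref{lem:eta}(b) we may take $a=\I$ and $\gamma=(1-\eta'/4,\,1+\eta')$. Then
\[
\Lambda\diag(\gamma)-\M=q\begin{pmatrix}1-\delta(t+\frac14)&-1\\-t&t+\delta(1-t)\end{pmatrix}.
\]
Apply this matrix to the positive vector $y=(1,\,1-\delta(t+\frac14))$. The first coordinate is zero. The second is
\[
q\delta\Big[1-t-\big(t+\tfrac14\big)\big(t+\delta(1-t)\big)\Big]\ge q\delta\big(\tfrac34-2t\big)\ge0 .
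\]
So $\M y\le\Lambda\gamma y$, and $\hat R_\I\ge1/\Lambda=\hat R_\II$.
\end{proof}

\subsection{The community is never reconstructed alone}
\begin{proposition}\label{prop:alone}
If $1\sim2$ and $3\sim4$, then the model is not reconstructible.
\end{proposition}
\begin{proof}
Let $\tau_v$ be the indicator of $\sigma_v\in\I$. These indicators form a two-state broadcast process. Fix $m$. Since $\mu_1=\mu_2$ and $\mu_3=\mu_4$, the vectors $W_v$, $v\in L_m$, are conditionally independent given the indicators on levels $0,\dots,m$, and the conditional law of $W_v$ depends only on $\tau_v$.

Reveal these vectors one at a time in a fixed order. The conditional mean of $\tau_\rho$ is a martingale that starts at $\theta$ and ends at $X(\I)$. Let $\mathcal F_v$ be the information revealed before $W_v$, and let $\Delta_v$ be the increment caused by $W_v$. Revealing $\tau_v$ instead of $W_v$ could only increase the conditional variance of the increment. As $\tau_v$ is binary, this gives
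\begin{equation}\label{eq:incr}
\E[\Delta_v^2\mid\mathcal F_v]\le\frac{\Cov(\tau_\rho,\tau_v\mid\mathcal F_v)^2}{\Var(\tau_v\mid\mathcal F_v)} .
\end{equation}

Let $v_1,\dots,v_m$ be the ancestors of $v$, starting at the root. Let $k_j$ be the likelihood vector, indexed by the community of $v_j$, of the data already revealed in the branches that leave the path at $v_j$. It is positive because $\lambda<1$. The conditional joint law of the communities of $\rho$ and $v$ is the $2\times2$ matrix
\[
Z^{-1}\diag(\pi)\diag(k_1)\M\cdots\diag(k_m)\M,\qquad Z=Z_m(k_1,\dots,k_m).
\]
The covariance in \eqref{eq:incr} is the determinant of this matrix, namely
\[
\theta(1-\theta)\lambda^m\,r_\I\,r_\II,\qquad\text{where } r_a=Z^{-1}\prod_jk_j(a).
\]
Because of the last factor $\M$, the variance in \eqref{eq:incr} is at least $(1-\lambda)^2\theta(1-\theta)$.

The number $Z$ is the average of a product of coordinates of the $k_j$ along a stationary chain. By Jensen's inequality for the logarithm,
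\[
Z\ge\prod_jk_j(\I)^\theta k_j(\II)^{1-\theta},\qquad\text{and so}\qquad r_\I\,r_\II\le r_\I^{1-t}.
\]
Let $A$ be the event that $v_1,\dots,v_m$ all have letters in $\I$. Then $r_\I=\PP(A\mid\mathcal F_v)/\PP(A)$. If all $W_u$ with $u\in L_m\setminus\{v\}$ are revealed, the same ratio becomes the weight $w_v$ of \eqref{eq:w} for $B=\I$. Hence $\E r_\I^2\le\E w_v^2=\alpha_m$. Using concavity of $x^{1-t}$ and summing \eqref{eq:incr} over $v$, we obtain
\begin{equation}\label{eq:var}
\Var X(\I)\le(1-\lambda)^{-2}(d\lambda^2)^m\alpha_m^{1-t}.
\end{equation}

Suppose that the model is reconstructible. Then $R_\I>1$ by Lemma~\ref{lem:strict}, while $d\lambda^2R_\I\le1$ by Proposition~\ref{prop:suf}. So $d\lambda^2R_\I^{1-t}<1$, and the right side of \eqref{eq:var} tends to zero. This contradicts Lemma~\ref{lem:comm}.
\end{proof}

\section{Analysis for strong bias}\label{sec:bias}

\subsection{A quadratic estimator}
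\begin{proposition}\label{prop:quad}
If $\theta\le1/16$ and $d\lambda^2\ge e^{-(1-\lambda)/15}$, then the model is reconstructible.
\end{proposition}
\begin{proof}
Write $\ell=1-\lambda$ and $c=\ell/8$, and let $\tau_v$ be the indicator of $\sigma_v=1$. This is a two-state broadcast process. A child of a vertex in state $\tau$ is in state $1$ with probability $p_\tau$, where $p_0=\ell\pi_1$, $p_1=1-\ell(1-\pi_1)$ and $\pi_1\le1/32$.

Put $S_v=\tau_v$ on $L_n$. Above that level, with $u_1,\dots,u_d$ the children of $v$, define
\[
T_j=\frac{S_{u_j}-p_0}\lambda,\qquad
S_v=\frac{1-c}d\sum_jT_j+c\binom d2^{-1}\sum_{j<k}T_jT_k .
\]
We show by induction that
\begin{equation}\label{eq:hyp}
\E[S_v\mid\tau_v]=\tau_v,\qquad \Var(S_v\mid\tau_v)\le(1+2\tau_v)/\ell .
\end{equation}
Given $\tau_v=\tau$, the $T_j$ are independent with mean $\tau$, which gives the first claim. Write $dV_\tau$ for their variance. Expanding $S_v$ in the centered variables $T_j-\tau$, we get
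\[
\Var(S_v\mid\tau_v=\tau)=(1-c+2c\tau)^2V_\tau+\frac{2d}{d-1}c^2V_\tau^2\le V_\tau\big[(1-c+2c\tau)^2+4c^2V_\tau\big].
\]
The induction hypothesis gives $\ell V_\tau\le e^{\ell/15}\big[1+2p_\tau+\ell p_\tau(1-p_\tau)\big]$.

For $\tau=0$ this yields $\ell V_0\le e^{\ell/15}(1+3\ell/32)\le e^{0.1605\ell}<1.175$. Consequently
\[
(1-c)^2+4c^2V_0\le1-\ell\Big(\frac14-\frac1{64}-\frac{1.175}{16}\Big)\le e^{-0.1609\ell}.
\]
For $\tau=1$ we use $p_1(1-p_1)\le\frac14$ to get $\ell V_1\le3e^{\ell/15}(1-9\ell/16)\le3e^{-0.49\ell}$. Consequently
\[
(1+c)^2+4c^2V_1\le1+\ell\Big(\frac14+\frac1{64}+\frac3{16}\Big)\le e^{0.46\ell}.
\]
In both cases \eqref{eq:hyp} follows.

The two conditional means of $S_\rho$ differ by one, and its conditional second moments are bounded in $n$. By the Cauchy-Schwarz inequality, the laws of $\sigma(n)$ given $\sigma_\rho=1$ and given $\sigma_\rho\ne1$ stay a positive distance apart.
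\end{proof}

\subsection{The posterior as $\theta\to0$}
For the rest of this section $d$ is fixed, $\theta\to0$ and $\lambda\to d^{-1/2}$. In limiting expressions $\lambda$ stands for $d^{-1/2}$.

Generate the process by declaring each edge open with probability $\lambda$. A child copies its parent across an open edge, and otherwise draws a fresh letter from $\pi$. The \emph{cluster} of $v$ consists of $v$ and the descendants joined to it by open paths, and $v$ \emph{survives} if its cluster is infinite. A child is \emph{live} if it survives and the edge to its parent is open.

Clusters are supercritical Galton-Watson trees, since $d\lambda\to\sqrt d$. In the limit, a child fails to be live with probability $\zeta$, and a cluster is finite with probability $\xi=\zeta^d$. With $\kappa=\lambda\zeta^{d-1}$ we have
\begin{equation}\label{eq:zeta}
1-\zeta=\lambda(1-\xi),\qquad 1-\lambda=\zeta(1-\kappa).
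\end{equation}
A surviving vertex has exactly one live child with limiting probability $d\kappa<1$. Its \emph{stem} is the number of steps down through live children to the first vertex with at least two live children. The stem equals $j\ge0$ with limiting probability $(1-d\kappa)(d\kappa)^j$.

Let $\mu^0$ be the law of $W$ given that the root does not survive. It does not depend on the root letter. Let $\mu^\infty$ be the law of $W$ given that the root survives and has letter $1$. The next lemma uses the idea of \citet{Mos} that a rare letter is certified by occurrences in two different branches. See \citet{Lee} for a recent use of this idea with growing alphabets.

\begin{lemma}\label{lem:witness}
$\displaystyle\lim_{\delta\to0}\limsup_{\theta\to0}\mu^\infty\big(X(1)<\delta\big)=0$.
\end{lemma}
\begin{proof}
Fix $k$, and let $n$ be a multiple of $k$. Mark a vertex of $L_n$ if its letter is $1$. For $ik<n$, mark a vertex of $L_{ik}$ if at least two of the subtrees rooted at its children contain a marked vertex of $L_{(i+1)k}$.

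Let $2\beta>0$ be the limiting probability of having at least two live children. The generation sizes of an infinite cluster tend to infinity almost surely. So we can choose $k$ such that the following holds at $\lambda=d^{-1/2}$, and hence for nearby $\lambda$. If the vertices in generation $k$ of the cluster of $v$ are marked independently with probability at least $\beta$, then $v$ is marked with probability greater than $\beta$. By induction, a vertex with letter $1$ on one of the levels $L_{ik}$ is marked with probability at least $\beta$.

For small $\theta$, a vertex with any other letter is marked with probability at most $\pi_1$. Indeed, by induction each of its descendants $k$ generations below is marked with probability at most $2\pi_1$, and $\binom d2(2d^{k-1}\pi_1)^2\le\pi_1$.

Let $mk\le n$, and let $A$ be the event that some vertex of $L_{mk}$ is marked. It is determined by $\sigma(n)$, and $\PP(A)\le2d^{mk}\pi_1$. Therefore
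\[
\PP\big(A,\ X_n(1)<\delta\mid\sigma_\rho=1\big)\le\delta\,\PP(A)/\pi_1\le2d^{mk}\delta .
\]
If the cluster of the root has $N$ vertices in $L_{mk}$, then
\[
\PP(A^c,\ \rho\text{ survives}\mid\sigma_\rho=1)\le\E\big[(1-\beta)^N;\,N\ge1\big].
\]
Let $n\to\infty$, then $\theta\to0$, then $\delta\to0$, and finally $m\to\infty$.
\end{proof}

\begin{lemma}\label{lem:limit}
The following statements hold in probability.
\begin{enumerate}[(a)]
\item If the parent of $u$ has letter $3$ or $4$, or if $u$ is conditioned not to be live, then $Y_u\to(\zeta,\zeta,1,1)$.
\item If $u$ is a live child of a vertex with letter $1$, then $\theta Y_u(1)$ is bounded away from zero. If also its stem is $j$, then
\[
\frac{Y_u(3)}{Y_u(4)}\to1,\qquad \frac{\theta Y_u(\I)}{Y_u(\II)}\to\frac{\zeta^{-d}}{\kappa^{-j-1}-1}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For fixed $n$, the distance $d_{TV}(\sigma^3(n),\sigma^4(n))$ converges to its value for the binary symmetric channel with $d\lambda^2=1$. That channel is not reconstructible \citep{BRZ}. Since this distance bounds $d_{TV}(\mu_3,\mu_4)$ for every $n$, we get $d_{TV}(\mu_3,\mu_4)\to0$. So $\mu_3$ and $\mu_4$ are within $o(1)$ of $\mu$.

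Condition on the cluster of the root being a given finite set, of height less than $m$. All letters on $L_m$ lie in $\II$, except with probability at most $d^m\theta$. So the joint law of $(W_u)_{u\in L_m}$ is within $o(1)$ of $\mu^{\otimes d^m}$. The same is true without conditioning, and $W$ is a function of these vectors. Summing over the finite clusters gives $d_{TV}(\mu^0,\mu)\to0$.

By Lemma~\ref{lem:witness}, $W(1)\to\infty$ under $\mu^\infty$, whereas $W(1)$ has mean one under $\mu$. Hence $d\mu^\infty/d\mu\to0$ in $\mu$-probability. The measure $\mu_1$ is a mixture of $\mu^0$ and $\mu^\infty$, with weights tending to $\xi$ and $1-\xi$. So $W(1)=d\mu_1/d\mu\to\xi$ under $\mu$. By symmetry, $W\to(\xi,\xi,1,1)$ under $\mu$, and therefore also under $\mu_3$, $\mu_4$ and $\mu^0$. In both cases of (a), the law of $W_u$ is a mixture of these four laws. Finally, $1-\lambda+\lambda\xi=\zeta$.

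(b) The first claim follows from Lemma~\ref{lem:witness} and $\theta Y_u(1)\ge2\lambda X_u(1)$. Let $o_j=\zeta(\kappa^{-j}-1)$. We show by induction that, at a vertex with letter $1$ and stem $j$, both $X(3)/X(\I)$ and $X(4)/X(\I)$ tend to $o_j/2$.

If $j=0$, at least two of the factors $Y(1)$ in \eqref{eq:BP} have order $1/\theta$, and the others are at least $1-\lambda$. All factors $Y(3)$ and $Y(4)$ are bounded. So both ratios tend to $0=o_0/2$.

Suppose that the statement holds for a vertex $u$ with stem $j$. By \eqref{eq:zeta} we have $1-\lambda+o_j=\kappa o_{j+1}$, and so
\begin{equation}\label{eq:stem}
\theta Y_u(\I)\to\frac\lambda{1+o_j},\qquad Y_u(3),\,Y_u(4)\to\frac{\kappa o_{j+1}}{1+o_j}.
\end{equation}
A vertex with stem $j+1$ has one such child and $d-1$ children that are not live. By \eqref{eq:BP} and (a), its two ratios tend to $\kappa o_{j+1}/(2\lambda\zeta^{d-1})=o_{j+1}/2$. This completes the induction, and \eqref{eq:stem} gives (b).
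\end{proof}

\subsection{Expansion of the gain}
Here $\alpha_n$ refers to the experiment $\bar h$ and the state $B=\II$, so the states are $1$, $2$ and $\II$. The next lemma allows us to exchange the limits in $n$ and $\theta$.

\begin{lemma}\label{lem:mult}
There is $C=C(d)$ such that $|\log R_\II-n^{-1}\log\alpha_n|\le C\theta/n$ for all $n$ and all small $\theta$.
\end{lemma}
\begin{proof}
Let $\tilde\E_n$ denote expectation over $k_1,\dots,k_n$ reweighted by $\prod_jk_j(\II)^2/(\alpha_nZ_n)$. Let $x_n$ be the posterior of $\tau_n$ given $k_1,\dots,k_n$, with $x_0=\pi$, and put $p_n=x_n(1)+x_n(2)$. We first show that $\tilde\E_np_n=O(\theta)$ uniformly in $n$.

Let $y=x_{n-1}\M$ and $\tilde p=y(1)+y(2)=\lambda p_{n-1}+(1-\lambda)\theta$. Put $a=y(1)k_n(1)+y(2)k_n(2)$ and $b=y(\II)k_n(\II)$. Then $Z_n=(a+b)Z_{n-1}$ and $p_n/(1-p_n)=a/b$. Integrating over $k_n$ alone, and using concavity of $ab/(a+b)$, we get
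\[
\E\Big[\frac{k_n(\II)^2}{a+b}\cdot\frac ab\Big]=\frac1{(1-\tilde p)^2}\E\frac{ab}{a+b}
\le\frac{\tilde p}{1-\tilde p}\le\frac\lambda{M_{\II,\II}}\cdot\frac{p_{n-1}}{1-p_{n-1}}+t .
\]
The last step holds because $1-\tilde p$ is at least $M_{\II,\II}(1-p_{n-1})$ and at least $(1-\lambda)(1-\theta)$. By the Cauchy-Schwarz inequality $\E[k_n(\II)^2/(a+b)]\ge1$, so $\alpha_n\ge\alpha_{n-1}$. Induction now gives
\[
\tilde\E_n\frac{p_n}{1-p_n}\le\frac t{1-\lambda/M_{\II,\II}}=O(\theta).
\]

Split $n+m$ sites into the first $n$ and the last $m$. Let $x'$ be the posterior of $\tau_{n+1}$ given the second block, and $p'=x'(1)+x'(2)$. By reversibility, the bound just proved applies to $p'$ as well. The density $Z_{n+m}$ is the product of the densities of the two blocks and of
\[
K=1-\lambda+\lambda\sum_i x_n(i)x'(i)/\pi_i .
\]
Hence $\alpha_{n+m}=\alpha_n\alpha_m\tilde\E[1/K]$, where under $\tilde\E$ the blocks are reweighted independently. We have
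\[
\frac1K\le1+\frac{p_n+p'}{1-\lambda},\qquad K\le1+t+\frac{2p_np'}\theta .
\]
Together with $\tilde\E[1/K]\ge1/\tilde\E K$, these bounds give $|\log\alpha_{n+m}-\log\alpha_n-\log\alpha_m|\le C\theta$. Iterating along multiples of $n$ proves the lemma.
\end{proof}

\begin{proposition}\label{prop:exp}
$R_\II=1+c_d\theta+o(\theta)$.
\end{proposition}
\begin{proof}
Fix $n$, and use the chain with attached branches described before \eqref{eq:gainintro}. Let $k_1,\dots,k_n$ be the observations of $\bar h$. Let $H$ be the event that some $\tau_l$ lies in $\I$, and let $Q=\PP(H\mid k_1,\dots,k_n)$. Since $\PP(H)=O(\theta)$ and $\E Q^2=\E[Q;H]$, equation \eqref{eq:LR} gives
\begin{equation}\label{eq:Q}
\alpha_n=1+\frac{\Var Q}{(1-\PP(H))^2}=1+\E[Q;H]+O(\theta^2).
\end{equation}
By Bayes' rule,
\begin{equation}\label{eq:odds}
\frac Q{1-Q}=\sum_{\tau'\in H}\frac{\PP(\tau=\tau')}{1-\PP(H)}\prod_{l=1}^n\frac{k_l(\tau'_l)}{k_l(\II)} .
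\end{equation}

Call a trajectory \emph{simple} if it equals one letter of $\I$ on a nonempty interval $J$, and equals $\II$ elsewhere. Its probability is $\frac\theta2(a_J+o(1))$, where
\[
a_J=\lambda^{|J|-1}(1-\lambda)^{\mathbf 1\{1\notin J\}+\mathbf 1\{n\notin J\}} .
\]
The other trajectories in $H$ have probability $O(\theta^2)$. Condition on $\tau$ being a given simple trajectory, and let $N$ be the number of live children attached to its interval. Lemma~\ref{lem:limit}, with its counterpart for the letter $2$, leaves three cases.

\begin{itemize}
\item If $N=0$, all likelihood ratios in \eqref{eq:odds} have finite limits, so $Q\to0$.
\item If $N\ge2$, the term $\tau'=\tau$ has order at least $1/\theta$, so $Q\to1$.
\item Suppose that $N=1$, and that the live child is attached at site $l$ and has stem $j$. At the other sites, the ratios for the letters $1$ and $2$ tend to $\zeta^{d-1}$. At site $l$ they are $O(1/\theta)$. So only simple trajectories whose interval contains $l$ contribute to the limit of \eqref{eq:odds}. Thus $Q\to q_{l,j}$, where
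\[
\frac{q_{l,j}}{1-q_{l,j}}=b_l\,\zeta^{d-2}\frac{\zeta^{-d}}{\kappa^{-j-1}-1},\qquad
b_l=\sum_{J\ni l}a_J\,\zeta^{(d-1)(|J|-1)} .
\]
\end{itemize}
Summed over all simple trajectories, the third case with given $l$ and $j$ has probability $\theta(e_{l,j}+o(1))$, where
\[
e_{l,j}=b_l\,(d-1)(1-\zeta)\zeta^{d-2}\,(1-d\kappa)(d\kappa)^j .
\]
The stem has a uniformly geometric tail, so \eqref{eq:Q} yields
\[
\lim_{\theta\to0}\frac{\alpha_n-1}\theta=\Gamma_n:=\sum_Ja_J\big(1-\zeta^{(d-1)|J|}\big)-\sum_{l=1}^n\sum_{j\ge0}e_{l,j}(1-q_{l,j}).
\]

It remains to let $n\to\infty$. By \eqref{eq:zeta}, the first sum divided by $n$ tends to
\[
\sum_{i\ge1}(1-\lambda)^2\lambda^{i-1}\big(1-\zeta^{(d-1)i}\big)=(1-\lambda)(1-\xi)=\zeta(1-\xi)(1-\kappa).
\]
The numbers $b_l$ are bounded, and tend to $(1-\lambda)^2/(1-\kappa)^2=\zeta^2$ as $\min\{l,n-l\}\to\infty$. In that limit,
\[
q_{l,j}\to\kappa^{j+1},\qquad e_{l,j}\to(d-1)\kappa\,\zeta(1-\xi)(1-d\kappa)(d\kappa)^j .
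\]
Since $\sum_j(1-d\kappa)(d\kappa)^j(1-\kappa^{j+1})=(1-\kappa)/(1-d\kappa^2)$, we conclude that
\[
\lim_{n\to\infty}\frac{\Gamma_n}n=\zeta(1-\xi)(1-\kappa)\Big(1-\frac{(d-1)\kappa}{1-d\kappa^2}\Big)=c_d .
\]
By Lemma~\ref{lem:mult}, every limit point of $\theta^{-1}\log R_\II$ lies within $C/n$ of $\Gamma_n/n$, for every $n$. So $\theta^{-1}\log R_\II\to c_d$.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

\emph{Part (a)} is the combination of Propositions~\ref{prop:nec} and~\ref{prop:suf}.

\emph{Part (b).} The first claim is Proposition~\ref{prop:alone}. Let $\theta\le3/11$, and suppose that $1\sim2$. By Lemma~\ref{lem:gain}(c) and Lemma~\ref{lem:order},
\[
R_\II=\hat R_\II\le\hat R_\I\le R_\I .
\]
Part (a) gives $d\lambda^2R_\I\le1$. Hence $d\lambda^2R_\II\le1$, and part (a) again gives $3\sim4$. By Proposition~\ref{prop:alone}, the model is not reconstructible.

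\emph{Part (c).} Choose $\lambda_0\in(\lambda_c,d^{-1/2})$. By Lemma~\ref{lem:strict}, both gains are at least $1+\varepsilon$ on $[\lambda_0,d^{-1/2}]$. So $d\lambda^2R_B>1$ for both communities when $\lambda$ is slightly smaller than $d^{-1/2}$, and part (a) applies. The other four pairs are covered by Lemma~\ref{lem:comm}. For $\theta<(3-\sqrt3)/6$, the hypothesis $\lambda_c<d^{-1/2}$ is the Main Theorem of \citet{LN}.

\emph{Part (d).} Let $\lambda_0<d^{-1/2}$ be the positive root of $d\lambda^2=1-(1-\lambda)\theta$. The right side is $M_{\II,\II}$, so Lemma~\ref{lem:gain}(a) and part (a) give $3\sim4$ at $\lambda_0$. This recovers the bound of \citet{MP}, and shows that $\lambda_{34}\ge\lambda_0$. On the other hand,
\[
d\lambda_0^2\ge1-\frac{1-\lambda_0}{16}>e^{-(1-\lambda_0)/15}.
\]
So Proposition~\ref{prop:quad} applies at some $\lambda<\lambda_0$, and $\lambda_c<\lambda_0\le\lambda_{34}$. Parts (b) and (c) give $\lambda_{12}=\lambda_c$ and $\lambda_{34}<d^{-1/2}$.

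\emph{Part (e).} We have $c_d>0$ because $d\kappa<1$. Fix $c>0$, and let $d\lambda^2=1-c\theta$. Proposition~\ref{prop:exp} gives
\[
d\lambda^2R_\II=1+(c_d-c)\theta+o(\theta).
\]
By part (a), for small $\theta$ we have $3\not\sim4$ if $c<c_d$, and $3\sim4$ if $c>c_d$. Monotonicity in $\lambda$ gives the expansion of $d\lambda_{34}^2$. For $d=2$ we have $\zeta=\sqrt2-1$ and $\kappa=1-1/\sqrt2$. Then $1-2\kappa=\zeta$ and $2\kappa^2=\zeta^2$, so
\[
c_2=\zeta^2(1-\kappa^2)=(3-2\sqrt2)\big(\sqrt2-\tfrac12\big)=4\sqrt2-\tfrac{11}2 .
\]
This completes the proof. \qed

\end{document}
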